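\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ract}{R_T^{\mathrm{act}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{One Potential Suffices: A Short Proof of Anytime-Valid Risk Control for Conformal Selective Acting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Selective Acting (CSA), due to Khosravi and Huo, releases a language model's answer only if its score passes a sequentially certified threshold. Their main theorem bounds the failure rate among released answers, at all times, by the target $\alpha$ plus an iterated-logarithm term. The usual proofs of such bounds build infinitely many exponential supermartingales, spread a confidence budget over them, and find the right one for each sample size. We prove the full theorem with one closed-form function in place of that family. The function satisfies an elementary one-step inequality, and the risk bound follows by taking its logarithm. A single stopping time controls both false certification and random fluctuation, and no concentration theorem is cited. The universal constants come out as $c_1=4$ and $c_2=0$. The same proof allows the safe frontier to fall within an epoch.
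\end{abstract}

\section{The Problem Setting}
\label{sec:setting}

\paragraph{A motivating scenario.}
An accounting office uses a language model that is retrained as it works, and an automatic checker marks each proposed answer as right or wrong. The office may withhold answers. Among those it releases, it wants the fraction of wrong ones to stay near or below $\alpha$ whenever an auditor looks.

\paragraph{The guarantee.}
Khosravi and Huo \cite{csa} designed CSA for such deployments. It runs a betting test for each candidate score threshold and deploys a threshold only after its test has succeeded. Their main result \cite[Theorem~5.1]{csa} says that, with probability at least $1-2\delta$, the failure rate after $N$ releases never exceeds $\alpha$ by more than a drift allowance and a term of order $\sqrt{(\log(1/\delta)+\log\log N)/N}$. We give a simpler proof of this result for the same algorithm.

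\paragraph{Contributions.}
\begin{enumerate}
\item A closed-form potential with a deterministic one-step inequality (Lemma~\ref{lem:potential}). It replaces the exponential supermartingales, their tuning, and the dyadic decomposition of time.
\item A self-contained proof of the full theorem, with explicit constants, from one stopped supermartingale (Theorem~\ref{thm:main}).
\item The same bound when certified thresholds may become unsafe by a bounded amount (Theorem~\ref{thm:drift}).
\end{enumerate}

\section{Why the Iterated Logarithm Is the Hard Part}
\label{sec:why}

\paragraph{The rate leaves no room.}
A union bound over sample sizes would give $\log N$ where the theorem has $\log\log N$. The latter term cannot be dropped. Take a single threshold that accepts every answer and stays deployed once certified. Let all answers be correct until certification, and let them fail independently with probability $\alpha$ afterwards. The hypotheses of the theorem hold. By the classical law of the iterated logarithm (LIL), the excess failure rate is of order $\sqrt{\log\log N/N}$ infinitely often. So any proof must contain a finite-time upper LIL.

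\paragraph{The clock is random.}
The sample size counts releases, and whether a round ends in a release depends on that round's answer. The clock is therefore not predictable. Hoeffding's lemma has to be applied conditionally on a release, a step left implicit in \cite[Lemma~C.2]{csa}. Our inequality holds on every path, so this step does not arise.

\section{Related Work by Proof Mechanism}
\label{sec:related}

The only earlier proof of the theorem that we know is the original one. It first excludes false certification and then proves a finite-time LIL. Other proofs of the LIL could be substituted in its second half, so Table~\ref{tab:proofs} compares against these too.

\paragraph{Stitching and mixtures.}
\emph{Stitching} \cite{darling,howard}, which is used in \cite{csa}, cuts time into geometric blocks. It tunes an exponential supermartingale to each block and takes a weighted union bound. \emph{Mixture} proofs \cite{robbins,balsubramani,koolen,orabona} average over the rate parameter, then bound the average from below using rates near the best one. Koolen's \cite{koolen} is the shortest of these that we know. Both methods need a family of processes, weights on the family, and an estimate of the weight at the relevant scale. Our proof needs none of the three.

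\begin{table}[ht]
\centering\small
\caption{What each route to the iterated-logarithm term requires.}
\label{tab:proofs}
\begin{tabular}{@{}llll@{}}
\toprule
Route & Starting objects & Combined by & Final step \\
\midrule
Stitching \cite{howard,csa} & one process per block & weighted union bound & locate the block \\
Mixture \cite{koolen,orabona} & one process per rate & sum or integral & localize near the best rate \\
Improper mixture \cite{kpl} & one process per rate & compensated integral & invert a special function \\
\midrule
This paper & one explicit function & --- & take a logarithm \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The closest ideas.}
The function $\exp(z_+^2/(cn))$ is the NormalHedge potential of online learning \cite{cfh,ls14,ls15}. Luo and Schapire \cite[Lemma~2]{ls14} showed that it grows by $O(1/n)$ per step, apart from a term linear in the increment. They deduced regret bounds with a $\log\log$ term, including high-probability bounds at a fixed horizon. Inequality~\eqref{eq:growth} below is a version of their estimate, with a short direct proof.

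Koolen, P\'erez-Ortiz and Lardy \cite{kpl} obtain a finite-time LIL from a nonnegative process with logarithmic upward drift. They construct it as an improper mixture and control it by an extension of Ville's inequality. Our division by a squared logarithm is a closed-form counterpart of the quadratic threshold in their Example~3.2. Their process is two-sided and requires centered increments, whereas the increments of CSA can have negative mean.

Deriving martingale bounds from deterministic inequalities is Burkholder's method \cite{burkholder}; see also \cite{rs}. A related argument in continuous time appears in \cite{gp}. Finally, we take from \cite{csa} the observation that a betting test \cite{wsr} is a supermartingale while its threshold is unsafe.

\section{Method: One Potential for All Sample Sizes}
\label{sec:method}

\subsection{Preliminaries}

We recall the model of \cite{csa}. Fix $\alpha,\delta\in(0,1)$, a filtration $(\cF_t)_{t\ge0}$ and a finite grid $\cQ\subset\mathbb R$. Round $t$ produces $\cF_t$-measurable variables $V_t\in\{0,1\}$ and $A_t(q)\in\{0,1\}$, $q\in\cQ$. Here $V_t=1$ means that the answer passes the verifier, and $A_t(q)=1$ means that its score is at most $q$. Put
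\[
X_t(q):=A_t(q)(1-V_t-\alpha).
\]
Call $q$ \emph{safe} at $t$ if $\EE[X_t(q)\mid\cF_{t-1}]\le0$, and \emph{unsafe} otherwise. The \emph{frontier} $q_t^\star$ is the largest safe threshold, or $-\infty$ if there is none. Statements about conditional expectations are understood almost surely.

\paragraph{The controller.}
The rounds are divided into consecutive epochs $\cI_1,\cI_2,\dots$, possibly just one, and $j(t)$ is the epoch of round $t$. With bets $\lambda_{j,s}(q)\in[0,(1-\alpha)^{-1}]$, the test for $q$ in epoch $j$ is
\begin{equation}
\label{eq:test}
E_{j,t}(q):=\prod_{s\in\cI_j,\ s\le t}\bigl(1-\lambda_{j,s}(q)X_s(q)\bigr).
\end{equation}
Fix levels $\delta_{j,q}>0$ with $\sum_{j,q}\delta_{j,q}\le\delta$. In round $t$ the controller either abstains, setting $A_t=0$, or deploys a threshold $q_t$ and sets $A_t=A_t(q_t)$. It may deploy $q$ in epoch $j$ only if
\begin{equation}
\label{eq:cert}
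\delta_{j,q}E_{j,s}(q)\ge1\quad\text{at some earlier round }s\in\cI_j.
\end{equation}
This covers both the single-epoch and the restarted versions of CSA. They deploy the largest certified threshold and use the levels $\delta/(2|\cQ|)$ and $6\delta/(\pi^2|\cQ|j^2)$, respectively.

\begin{definition}[Selective risk]
Let $N_T:=\sum_{t\le T}A_t$. Given drift budgets $\nu_j\ge0$, put
\[
\Ract:=\frac{\sum_{t\le T}A_t(1-V_t)}{N_T\vee1},
\qquad
\bar\nu_T:=\frac{\sum_{t\le T}\nu_{j(t)}A_t}{N_T\vee1}.
\]
\end{definition}

\begin{assumption}[The hypotheses of \cite{csa}]
\label{ass:main}
\leavevmode
\begin{itemize}
\item[\textup{(P)}] \emph{Predictability.} The epoch index, the bets, and the choice to abstain or deploy $q_t$ in round $t$ are $\cF_{t-1}$-measurable.
\item[\textup{(M)}] \emph{Monotonicity.} The gate $A_t(q)$ is nondecreasing in $q$. So is $r_t(q):=\PP(V_t=0\mid A_t(q)=1,\cF_{t-1})$, where it is defined.
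\item[\textup{(F)}] \emph{Frontier stability.} Within each epoch, $q_t^\star$ is nondecreasing in $t$.
\end{itemize}
\end{assumption}

\subsection{The potential}

For integers $n\ge1$ and real $z$, write $z_+:=\max(z,0)$ and define
\begin{equation}
\label{eq:potential}
\Phi(n,z):=\frac{\exp\bigl(z_+^2/(4n)\bigr)}{\log^2(en)}+\frac1{\log(en)}.
\end{equation}
In the proof, $n-1$ is the number of releases and $z$ is the number of failures in excess of the target. The starting value is $\Phi(1,0)=2$.

\begin{lemma}[One-step inequality]
\label{lem:potential}
There is a function $g(n,z)\ge0$, continuous in $z$, such that
\[
\Phi(n+1,z+x)\le\Phi(n,z)+g(n,z)\,x
\qquad\text{for all }n\ge1,\ z\in\mathbb R,\ |x|\le1.
\]
Proof in Appendix~\ref{app:potential}.
\end{lemma}

\paragraph{Why this form.}
Under a step of mean zero, the exponential in \eqref{eq:potential} gains at most $1/(n+1)$ on average. After division by $\log^2(en)$, the gain is about $1/(n\log^2(en))$. This is the rate at which the second term decreases.

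\section{Theorems and Their Consequences}
\label{sec:theorems}

\subsection{Safety: the anytime bound with explicit constants}

\paragraph{Motivation.}
By Lemma~\ref{lem:potential}, the potential cannot grow on average while the deployed threshold is safe. A test cannot grow on average while its threshold is unsafe. Adding the two kinds of process gives one quantity that must become large before the guarantee can fail.

\begin{theorem}[Anytime-valid selective risk]
\label{thm:main}
Under Assumption~\ref{ass:main}, for any drift budgets $\nu_j\ge0$, the following holds with probability at least $1-2\delta$ for all $T\ge1$ at once:
\begin{equation}
\label{eq:main}
\Ract\le\alpha+\bar\nu_T+4\sqrt{\frac{\log(1/\delta)+\log\log(eN_T+e)}{N_T\vee1}}.
\end{equation}
Proof in Appendix~\ref{app:main}.
\end{theorem}

\paragraph{Implications.}
The bound in \cite[Theorem~5.1]{csa} has an unspecified constant $c_1$ in place of $4$, and adds $c_2$ times the fraction under the square root. Thus \eqref{eq:main} gives that theorem with $c_1=4$ and any $c_2\ge0$. Its further hypothesis, that the budgets dominate the drift on safe rounds, is not needed: the bound already holds with zero budgets.

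\subsection{Drift: a frontier that may fall}

\paragraph{Motivation.}
The budgets become useful when (F) fails and a correctly certified threshold later deteriorates. The proof covers this case after a change of centering.

\begin{theorem}[Selective risk under bounded deterioration]
\label{thm:drift}
Assume \textup{(P)} and fix constants $\nu_j\in[0,1-\alpha]$. Suppose that whenever $q$ is safe at some round of epoch $j$,
\begin{equation}
\label{eq:drift}
\EE\bigl[A_t(q)(1-V_t-\alpha-\nu_j)\mid\cF_{t-1}\bigr]\le0
\end{equation}
at every later round $t$ of that epoch. Then, with probability at least $1-2\delta$, \eqref{eq:main} holds for all $T\ge1$. Proof in Appendix~\ref{app:drift}.
\end{theorem}

\paragraph{Implications.}
Neither (M) nor (F) is assumed here. It is enough that a threshold, once safe, keeps its conditional failure rate at most $\alpha+\nu_j$ until the next restart.

\section{Conclusion and Discussion}

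\paragraph{Summary.}
The safety theorem for CSA follows from one inequality between real numbers and Markov's inequality at one stopping time. The iterated logarithm comes from the denominator of \eqref{eq:potential}.

\paragraph{Scope and limitations.}
The constant $4$ was chosen for ease of proof, and tuned stitching or mixtures give tighter boundaries. The algorithm and the theorem are due to Khosravi and Huo. Their results on certification time and utility, and their experiments, are outside the scope of this paper.

\begin{thebibliography}{99}
\small

\bibitem{balsubramani}
A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.

\bibitem{burkholder}
D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12(3):647--702, 1984.

\bibitem{cfh}
K.~Chaudhuri, Y.~Freund, and D.~Hsu. A parameter-free hedging algorithm. In \emph{Advances in Neural Information Processing Systems}, 2009.

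\bibitem{darling}
D.~A. Darling and H.~Robbins. Iterated logarithm inequalities. \emph{Proc. Natl. Acad. Sci. USA}, 57(5):1188--1192, 1967.

\bibitem{gp}
S.~E. Graversen and G.~Peskir. Maximal inequalities for the Ornstein--Uhlenbeck process. \emph{Proc. Amer. Math. Soc.}, 128(10):3035--3041, 2000.

\bibitem{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49(2):1055--1080, 2021.

\bibitem{csa}
H.~Khosravi and X.~Huo. Conformal Selective Acting: Anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270, 2026.

\bibitem{koolen}
W.~M. Koolen. A quick and dirty finite time law of the iterated logarithm result. \url{https://blog.wouterkoolen.info/QnD_LIL/post.html}, 2017.

\bibitem{kpl}
W.~M. Koolen, M.~F. P\'erez-Ortiz, and T.~Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.

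\bibitem{ls14}
H.~Luo and R.~E. Schapire. A drifting-games analysis for online learning and applications to boosting. In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1406.1856.

\bibitem{ls15}
H.~Luo and R.~E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv:1502.05934, 2015.

\bibitem{orabona}
F.~Orabona. From betting to empirical Bernstein LIL. Technical report, 2018. arXiv:2605.22124, 2026.

\bibitem{rs}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{Conference on Learning Theory}, pages 1704--1722, 2017.

\bibitem{robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41(5):1397--1409, 1970.

\bibitem{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{wsr}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B}, 86(1):1--27, 2024.

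\end{thebibliography}

\appendix

\section{Deferred proofs}

\subsection{One-step inequality (Lemma~\ref{lem:potential})}
\label{app:potential}

\begin{proof}
Put $y:=z_+^2/(4n)$, $\theta:=1/(2n+2)$ and $b:=\theta z_+$. Since $(z+x)_+^2\le(z_++x)^2\le z_+^2+2z_+x+1$,
\[
\frac{(z+x)_+^2}{4(n+1)}\le(1-2\theta)y+\frac\theta2+bx.
\]
By convexity, $e^{bx}\le\cosh b+x\sinh b$. Also $\cosh b\le e^{b^2/2}\le e^{\theta y}$, because $b^2/2=\theta(1-2\theta)y$. Hence, with $\gamma:=e^{(1-2\theta)y+\theta/2}\sinh b\ge0$,
\begin{equation}
\label{eq:growth}
\exp\frac{(z+x)_+^2}{4(n+1)}
\le e^{(1-\theta)y+\theta/2}+\gamma x
\le(1-\theta)e^y+\theta\sqrt e+\gamma x
\le e^y+\frac1{n+1}+\gamma x,
\end{equation}
where the middle step is convexity again. Now put $h:=\log(en)$ and $d:=\log(1+1/n)\ge1/(n+1)$. Since $h(h+2d)\le(h+d)^2$,
\[
\Phi(n+1,z+x)\le\frac{e^y+h+2d+\gamma x}{(h+d)^2}
\le\frac{e^y}{h^2}+\frac1h+\frac{\gamma}{(h+d)^2}\,x.
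\]
Take $g(n,z):=\gamma/(h+d)^2$.
\end{proof}

\subsection{Anytime-valid selective risk (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
We may assume $\delta<1/2$, and it suffices to prove \eqref{eq:main} without the nonnegative term $\bar\nu_T$.

We have $\EE[X_t(q)\mid\cF_{t-1}]=\PP(A_t(q)=1\mid\cF_{t-1})\,(r_t(q)-\alpha)$, so $q$ is unsafe exactly when both factors are positive. By (M), every larger threshold is then unsafe too. The safe set is therefore $\{q\in\cQ:q\le q_t^\star\}$, and by (F) a safe threshold stays safe for the rest of its epoch.

\medskip\noindent\textbf{The process.}
Let $M_t:=A_t(1-V_t-\alpha)$ and $Z_t:=\sum_{s\le t}M_s$. Let $\widetilde E_{j,t}(q)$ be the product \eqref{eq:test} restricted to the rounds $s$ at which $q$ is unsafe, an empty product being $1$. Whether factor $s$ is kept is determined by $\cF_{s-1}$, and a kept factor is nonnegative with conditional mean at most $1$. So $(\widetilde E_{j,t}(q))_{t\ge0}$ is a nonnegative supermartingale. Define
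\[
W_t:=\frac\delta2\,\Phi(N_t+1,Z_t)+\sum_{j,q}\delta_{j,q}\widetilde E_{j,t}(q),
\qquad
\sigma:=\inf\{t\ge0:W_t\ge1\}.
\]
Each $W_t$ is nonnegative and bounded, and $W_0\le2\delta$.

\medskip\noindent\textbf{The stopped process is a supermartingale.}
Work on the event $\{t\le\sigma\}\in\cF_{t-1}$, and suppose that $q$ is deployed in round $t$ of epoch $j$. By \eqref{eq:cert}, some round $s<t$ of that epoch has
\[
\delta_{j,q}E_{j,s}(q)\ge1>W_s\ge\delta_{j,q}\widetilde E_{j,s}(q).
\]
The two products differ, so $q$ was safe at some earlier round of the epoch. It is therefore safe at $t$, and (P) gives $\EE[M_t\mid\cF_{t-1}]\le0$. This also holds if the controller abstains, since then $M_t=0$. Moreover,
\[
\Phi(N_t+1,Z_t)\le\Phi(N_{t-1}+1,Z_{t-1})+g(N_{t-1}+1,Z_{t-1})\,M_t.
\]
This is Lemma~\ref{lem:potential} when $A_t=1$, and an identity when $A_t=0$. The coefficient of $M_t$ is nonnegative, bounded and $\cF_{t-1}$-measurable. Hence $\EE[W_t\mid\cF_{t-1}]\le W_{t-1}$ on $\{t\le\sigma\}$. As in Ville's argument \cite{ville}, for every $T$,
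\[
\PP(\sigma\le T)\le\EE W_{T\wedge\sigma}\le W_0\le2\delta.
\]

\medskip\noindent\textbf{The bound.}
With probability at least $1-2\delta$ we thus have $\sigma=\infty$, and so $\Phi(N_T+1,Z_T)<2/\delta$ for all $T$. Drop the second term of $\Phi$ and take logarithms. For $N_T\ge1$,
\begin{align*}
(Z_T)_+^2&\le4(N_T+1)\bigl(\log(2/\delta)+2\log\log(eN_T+e)\bigr)\\
&\le16N_T\bigl(\log(1/\delta)+\log\log(eN_T+e)\bigr),
\end{align*}
using $2/\delta\le1/\delta^2$. Since $Z_T=N_T(\Ract-\alpha)$, this is the claim. If $N_T=0$, then $\Ract=0$ and the claim is trivial.
\end{proof}

\subsection{Bounded deterioration (Theorem~\ref{thm:drift})}
\label{app:drift}

\begin{proof}
Run the preceding proof with $M_t:=A_t(1-V_t-\alpha-\nu_{j(t)})$. This still lies in $[-1,1]$ and vanishes when $A_t=0$. Hypotheses (M) and (F) were used only to deduce $\EE[M_t\mid\cF_{t-1}]\le0$ from the safety of the deployed threshold earlier in the epoch, and \eqref{eq:drift} now gives this directly. In the last step, $Z_T=N_T(\Ract-\alpha-\bar\nu_T)$, which yields \eqref{eq:main}.
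\end{proof}

\end{document}
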